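# The Limits of the U-Shape in a Bandit with Experience

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bandit of Safronov (2014), pulling an arm eventually makes the agent experienced, which multiplies the arm's payoff. Safronov compares arms of equal ex ante value, with two types and a known prize rate. He shows that the Gittins index is U-shaped in the arrival rate of experience, so the agent starts with an extreme arm. I study how far this result extends.

The U-shape holds for every bounded prior when the prize rate is known. With two types and Brownian learning, it holds for all priors and payoffs if and only if the signal-to-noise ratio is at most $\frac72\sqrt r$, where $r$ is the discount rate. If one rare type has a slightly higher prize rate than the others, a suitable prior gives the index any smooth shape on a compact interval, up to level and scale. Any order of trying the arms is then possible. Finally, for arbitrary information independent of experience, the values of the option to quit satisfy one inequality. Up to scale and the choice of arrival rates, every positive vector that satisfies it strictly occurs.

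## 1 Introduction

A worker who enters an occupation finds out whether it suits him, and he also acquires skill in it. Suppose that several occupations offer the same expected lifetime income. In some, skill comes quickly and adds little. In others, it comes slowly and adds a great deal. Which should he try first?

Safronov (2014) answers that he should try an extreme one. Skill that comes at once is in hand before any news arrives, and skill that almost never comes rarely interferes with a decision to leave. At intermediate speeds the worker risks becoming skilled in a job that turns out to be bad. Safronov's Theorem 2 shows that the Gittins index is highest in the two limits, and that it is U-shaped in between when the arm has two types and a known prize rate. The second part is what ranks a finite list of jobs: the best is the slowest or the fastest on the list.

I give three results on the reach of this prediction. In all of them, experience leaves the flow of information unchanged.

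First, let the first prize reveal the type. The U-shape holds for every bounded prior if the prize rate is known, and for any prize rates if there are two types (Theorem 1). Without these assumptions it can fail completely. Give one type, of arbitrarily small probability, a prize rate slightly above that of the others. For a suitable prior, the index then follows any prescribed smooth curve on a compact interval, up to level and scale (Theorem 2). The U-shape allows at most $2^{I-1}$ strict rankings of $I$ arms, whereas now all $I!$ occur.

Second, keep two types and let the agent learn from a Brownian signal. The U-shape holds for all priors and payoffs exactly when the signal-to-noise ratio is at most $\frac72\sqrt r$ (Theorem 3). Above this threshold the index can have a second trough, but never a third.

Third, a weaker restriction holds under every information structure. The option to quit an intermediate arm is worth at most the sum of the options to quit the two extreme arms. This is a case of one inequality, which describes all the restrictions on option values apart from boundary cases, scale and the choice of arrival rates (Theorem 4).

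**Literature Review.** The closest work is Safronov (2014). The model of experience is his, and formula (3) below restates the payoffs in his Proposition 5. My examples lie outside the assumptions of his theorem and do not contradict it. The later version, Safronov (2016), of which I have seen only the abstract, reports the same non-monotonicity and extends it to two agents. Fryer and Harms (2018) prove indexability when human capital grows with use and decays otherwise. Papageorgiou (2022, online appendix) computes indices in a matching model where an additive experience bonus arrives at a constant rate. I know of no earlier threshold for the U-shape or counterexample to it.

The Brownian arm is that of Bolton and Harris (1999), and the arm with conclusive good news is that of Keller, Rady and Cripps (2005). I use the perpetual put of McKean (1965), and a two-stage solution of the kind familiar from regime-switching options (Guo and Zhang, 2004). Theorem 2 recovers a prior from put values, as Breeden and Litzenberger (1978) recover state prices from option prices.

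Section 2 sets up the model. Sections 3 and 4 treat learning from prizes and Brownian learning, and Section 5 treats arbitrary information. Section 6 concludes. The longer calculations are collected in the appendix.

## 2 Model

Time is continuous and is measured so that the discount rate is $r=1$. An arm has a bounded random type $v\ge0$, which is its expected flow payoff to an inexperienced agent. Pulling the arm for time $t$ gives information $\mathcal F_t$. The filtration satisfies the usual conditions, $\mathcal F_0$ is trivial, and $M_t=E[v\mid\mathcal F_t]$.

Experience arrives after an exponential pulling time with rate $\mu>0$, independent of the type and the information. The agent observes its arrival, after which payoffs are multiplied by $m$. Following Safronov, I compare arms with the same value of
$$z=\frac{1+m\mu}{1+\mu}>1 .$$
Such arms are equally good for an agent who can never switch. The number $z$ is arbitrary and fixed throughout.

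Divide all payoffs by $z$ and put $\eta=1-1/z$. The flow payoff is then $(1-\eta)v$ before experience and $kv$ after it, where
$$k=1+\eta/\mu .$$

Let the agent be free to quit for a safe flow $c$, and let $V(\mu,c)\ge0$ be his optimal payoff net of the safe payoff. The *cutoff* $c(\mu)$ is defined by
$$c(\mu)\le c\iff V(\mu,c)=0. \tag{1}$$
The Gittins index is $z\,c(\mu)$. Among independent arms it is optimal to pull one with the highest index (Gittins and Jones, 1974; El Karoui and Karatzas, 1994). Untried arms are therefore taken up in the order of their cutoffs.

Never quitting yields $Ev-c$. The *option value* is $O(\mu,c)=V(\mu,c)-(Ev-c)$. Quitting at time $t$ gains $c-M_t$ for an inexperienced agent and $c-kM_t$ for an experienced one. The experienced agent's option is worth
$$P_t=\operatorname*{ess\,sup}_{\tau\ge t}E\big[e^{-(\tau-t)}(c-kM_\tau)\mid\mathcal F_t\big],$$
where $\tau=\infty$ gives zero. Integrating over the arrival time of experience gives
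$$O(\mu,c)=\sup_\tau E\Big[e^{-(1+\mu)\tau}(c-M_\tau)+\int_0^\tau\mu e^{-(1+\mu)t}P_t\,dt\Big]. \tag{2}$$
Both suprema are over stopping times of $(\mathcal F_t)$.

**Definition 1.** *The cutoff is U-shaped if every set $\{\mu>0:c(\mu)\le c\}$ is an interval, possibly empty. It has at most two troughs if every such set is a union of at most two intervals.*

Thus the cutoff is U-shaped exactly when, in every finite list of arrival rates, the smallest or the largest has the highest index.

## 3 Learning from prizes

In a *prize model* a type is a pair $(v,\lambda)$. Prizes of size $v/\lambda$, before scaling for experience, arrive at Poisson rate $\lambda$. The rate takes finitely many values. The size of a prize identifies the type almost surely, so the first prize reveals it. I also allow the type $(0,0)$, which never pays. Safronov's main model has a single rate.

Consider the plan of waiting for the first prize and then acting optimally. Put $\delta=\lambda/(1+\lambda)$. The discounted probability that the prize precedes experience is $\lambda/(1+\lambda+\mu)$, and the discounted probability that it follows experience is $\delta\mu/(1+\lambda+\mu)$. In these two events the option to quit is worth $(c-v)^+$ and $(c-kv)^+$ respectively. The net payoff of the plan for type $(v,\lambda)$ is therefore
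$$h=v-c+\delta(c-v)^+-\delta\,\frac{\min\{\eta v,\ \mu(c-v)^+\}}{1+\lambda+\mu}. \tag{3}$$
The last term is the loss due to experience. The function $h$ is strictly decreasing in $c$, and $h\le0$ when $v\le c$.

**Lemma 1.**

1. *If $E[e^{-\lambda t}h]\ge0$ for all $t\ge0$, then $V(\mu,c)=Eh$.*
2. *Suppose that there is one prize rate, or that there are two and all types with the higher rate have $v\le c$. If $Eh=0$, then $c(\mu)=c$.*

**Proof.** For an experienced agent the plan pays $kv-c+\delta(c-kv)^+$. This is at least $v-c+\delta(c-v)^+$, and hence at least $h$. After time $t$ without a prize, the posterior is the prior reweighted by $e^{-\lambda t}$. Under the condition of part 1, the plan is therefore as good as quitting at every such history. This proves part 1.

In part 2, the faster types contribute a nonpositive amount to $Eh=0$, so the condition of part 1 holds and $V(\mu,c)=0$. At any lower safe payoff, $V\ge Eh>0$. ■

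### 3.1 Where the U-shape holds

**Theorem 1.** *In a prize model the cutoff is U-shaped if*

1. *there is a single prize rate, whatever the prior; or*
2. *there are two types, whatever their prize rates.*

Each type with $0<v<c$ contributes a hump-shaped loss in (3). A sum of humps need not be a hump. With a single rate, however, the losses have concave numerators and a common affine denominator, and this form survives summation. Part 2 includes Safronov's "no news - bad news" specification.

**Proof.** 1. By Lemma 1, $c(\mu)\le c$ if and only if $Eh\le0$. The function $(1+\lambda+\mu)Eh$ is convex in $\mu$, so it is nonpositive on an interval.

2. Let the types be $(v_L,\lambda_L)$ and $(v_H,\lambda_H)$ with $v_L<v_H$. (If $v_L=v_H$, the cutoff is constant.) Since $v_L<c(\mu)\le v_H$, only levels $c\in(v_L,v_H)$ matter.

If $\lambda_L\ge\lambda_H$, Lemma 1 again shows that $c(\mu)\le c$ if and only if $Eh\le0$. The high type has $h=v_H-c$, so $(1+\lambda_L+\mu)Eh$ is convex in $\mu$.

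If $\lambda_L<\lambda_H$, the probability $p_t$ of the high type falls while no prize arrives. Let $W(p)$ be the net value of an experienced agent with belief $p$. It is convex and nondecreasing in $p$. Indeed, if $kv_L\ge c$ he never quits. Otherwise every strategy pays at least zero in the high state and at most zero in the low state.

An inexperienced agent chooses a deadline $\tau$ to maximize
$$\int_0^\tau e^{-(1+\mu)t}\Pr(\text{no prize by }t)\,g(p_t)\,dt,$$
where
$$g(p)=(1-\eta)\big(pv_H+(1-p)v_L\big)-c+p\lambda_H(v_H-c)+\mu W(p).$$
As $g(p_t)$ is continuous and decreasing in $t$, we have $V=0$ if and only if $g(p_0)\le0$. Finally,
$$\mu W(p_0)=\sup_\tau E\int_0^\tau e^{-t}\big((\mu+\eta)v-\mu c\big)\,dt$$
is convex in $\mu$, and hence so is $g(p_0)$. ■

### 3.2 Two prize rates

**Theorem 2.** *Fix prize rates $0<\lambda<\Lambda$, a number $\varepsilon>0$, and a twice continuously differentiable function $f$ on $[\mu_-,\mu_+]\subset(0,\infty)$. There is a prize model in which one type, of probability below $\varepsilon$, has rate $\Lambda$, all other types have rate $\lambda$, and for some $s>0$,*
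$$c(\mu)=1+s\,f(\mu)\qquad\text{for all }\mu\in[\mu_-,\mu_+].$$

The construction, given in the appendix, starts from a single-rate prior whose cutoff is flat on the interval. After a fast type is added, keeping the cutoff flat requires a strictly positive density of slow types. A positive density can be adjusted in either direction, and the adjustments move the cutoff freely.

Taking $f$ to be an interpolating polynomial gives the following.

**Corollary 1.** *Take any $I$ distinct arrival rates of experience and any ordering of them. For a suitable prior as in Theorem 2, common to all the arms, this is the strict ordering of their indices.*

Under a U-shape, the best remaining arm is always one of two extremes, which leaves at most $2^{I-1}$ orderings.

The scale $s$ in Theorem 2 may be small. One might therefore hope that an extreme arm is nearly best in terms of the *premium* $c(\mu)-Ev$, the flow the agent will sacrifice in order to experiment. This fails when the rates may be far apart.

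**Proposition 1.** *For any positive numbers $x_1,\dots,x_I$ there are rates $\mu_1<\dots<\mu_I$, a prize model with finitely many types and two prize rates, and a number $s>0$ such that $c(\mu_i)-Ev=s\,x_i$ for all $i$.*

In particular, the premium of an intermediate arm can exceed those of both extremes by any factor.

The appendix proves this with a building block that I use again in Section 5. I specify priors by positive weights, since normalizing only multiplies $Eh$ by a constant. For $a>0$ put $d=\eta/(a+\eta)$. The *pair* $(\lambda,a)$ consists of the types $(1-d,\lambda)$ and $(1+d,\lambda)$, each with weight $1/(\delta d)$. Its mean is one. Since $\eta(1-d)=ad$, formula (3) shows that at $c=1$ the weighted sum of $h$ over the pair is
$$H(\mu;\lambda,a)=1-\frac{\min\{a,\mu\}}{1+\lambda+\mu}>0. \tag{4}$$

## 4 Brownian learning

Now the arm has two types, $0\le v_L<v_H$, with prior odds $u\in(0,\infty)$ on the high type. While pulling it, the agent observes $dY_t=v\,dt+\sigma\,dB_t$, where $B$ is a standard Brownian motion. Define
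$$\psi=\frac{v_H-v_L}{\sigma\sqrt r}.$$
This number does not depend on the unit of time, and I continue with $r=1$.

**Theorem 3.** *In the two-type Brownian model:*

1. *If $\psi\le7/2$, the cutoff is U-shaped for all priors and payoffs.*
2. *For every $\psi>7/2$ there are payoffs $0<v_L<v_H$, a volatility giving that value of $\psi$, and a prior for which the cutoff is not U-shaped.*
3. *The cutoff always has at most two troughs.*

Intuitively, a diffusing belief may reach the quitting point almost at once or only after a long time, much as if prize rates differed across types. This works against the U-shape. The experienced agent's option is convex in his payoff, which works in its favour. The proof compares the two curvatures.

Let $\nu>0$ and $n>\nu$ solve
$$\nu(\nu+1)=2/\psi^2,\qquad n(n+1)=2(1+\mu)/\psi^2 .$$
Then $\psi\le7/2$ is equivalent to $\nu\ge1/7$. Measure the arrival rate by
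$$x=\nu(\nu+1)\mu=(n-\nu)(n+\nu+1).$$
Only levels $c\in(v_L,v_H)$ matter. For such a level, put $\eta'=\nu(\nu+1)\eta$ and
$$w=u\,\frac{v_H-c}{c-v_L},\qquad a=\frac{\eta'v_L}{c-v_L},\qquad b=\frac{\eta'v_H}{v_H-c},\qquad C=\frac{\nu^\nu}{(1+\nu)^{1+\nu}} .$$

**Lemma 2.** *If $w\le\nu/(1+\nu)$, then $c(\mu)\le c$ for every $\mu$. If $w\ge1$, this holds for no $\mu$. Otherwise put*
$$D=\frac w{1-w}-\nu>0,\qquad \Gamma=\frac{C}{w^\nu(1-w)}>1 .$$
*Then $c(\mu)\le c$ if and only if $F(x):=G(x)-J(x)\ge0$, where*
$$G(x)=(n-\nu-D)(n+\nu+1),\qquad J(x)=\Gamma\,\frac{\big((x-a)^+\big)^{1+\nu}}{(x+b)^\nu}.$$

To differentiate these functions, put $\gamma=(\nu+\frac12)^2$ and
$$N=2n+1=2\sqrt{x+\gamma},\qquad t=\frac DN,\qquad \xi=\frac{1+2\nu}N,\qquad\theta=\frac{x-a}{x+b}.$$
We have $G=x-D(n+\nu+1)=\frac{N^2}4\big[(1-t)^2-(t+\xi)^2\big]$, and so $G''=2D/N^3$. Where $G\ge0$ we have $t<1/2$ and
$$G'=1-t,\qquad \frac{GG''}{G'^2}=\frac t2\Big[1-\frac{(t+\xi)^2}{(1-t)^2}\Big]. \tag{5}$$
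For $x>a$ we have $J''=\Gamma\nu(1+\nu)(a+b)^2(x-a)^{\nu-1}(x+b)^{-\nu-2}$ and
$$J'=\Gamma\theta^\nu(1+\nu-\nu\theta),\qquad \frac{JJ''}{J'^2}=\frac{\nu(1+\nu)(1-\theta)^2}{(1+\nu-\nu\theta)^2}. \tag{6}$$

The threshold comes from these two ratios. The ratio in (5) approaches its supremum $1/8$ at $t=1/3$ as $\xi\to0$. The ratio in (6) tends to $\nu/(1+\nu)$ as $\theta\to0$. The two limits agree at $\nu=1/7$. The next lemma shows that no other configuration breaks the U-shape earlier.

**Lemma 3.** *Let $1/7\le\nu\le1$, $\nu/(1+\nu)<w<1$, $a\ge0$ and $b>0$. If $F(x)=F'(x)=0$ at some $x>a$, then $F''(x)<0$.*

Both lemmas are proved in the appendix.

**Proof of Theorem 3.** By Lemma 2 it suffices to count the components of $\{x>0:F(x)\ge0\}$.

*Part 3, and part 1 for $\nu\ge1$.* The function $F$ is continuously differentiable. It is negative near zero, and it is negative for large $x$ because $F/x\to1-\Gamma$. It is strictly convex on $(0,a)$. On $(a,\infty)$,
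$$\frac d{dx}\log\frac{J''}{G''}=\frac{\nu-1}{x-a}-\frac{\nu+2}{x+b}+\frac{3/2}{x+\gamma}.$$
Clearing denominators gives a quadratic with leading coefficient $-3/2$ and value $(\nu-1)(a+b)(a+\gamma)$ at $x=a$. Hence $J''/G''$ falls, rises and falls, where some phases may be absent. If $\nu\ge1$, it cannot fall before it rises.

So $\{F''<0\}$ consists of at most two intervals, and of at most one if $\nu\ge1$. Elsewhere $F''>0$, except at finitely many points. Each component of $\{F\ge0\}$ contains a local maximum of $F$. Every local maximum lies in the closure of one of these intervals, and each closure contains at most one. Both claims follow.

*Part 1 for $1/7\le\nu\le1$.* Suppose that $x_1<x_2<x_3$, with $F(x_1)\ge0$, $F(x_3)\ge0$ and $F(x_2)<0$. Then $G(x_1)\ge0$, so $G>0$ to the right of $x_1$. It follows that $J>0$ at $x_2$ and $x_3$.

Treat $b$ as a free parameter. Raising it strictly raises $F$ wherever $J>0$. After a small increase, $F(x_3)>0>F(x_2)$, and also $F(x_1)>0$ unless $J(x_1)=0$. In that case $J'(x_1)=0<G'(x_1)$, and moving $x_1$ slightly to the right gives $F(x_1)>0$.

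Now $G>0$ on $[x_1,x_3]$, and $J\to0$ uniformly there as $b\to\infty$. For some larger $b$, the minimum of $F$ on this interval is therefore exactly zero. It is attained at an interior point, where $J=G>0$, $F'=0$ and $F''\ge0$. This contradicts Lemma 3.

*Part 2.* Let $\nu<1/7$ and take $D$ large. This determines $w$ and $\Gamma$, and $\Gamma\to\infty$ as $D\to\infty$. Let $x_0=9D^2/4-\gamma$, so that $t=1/3$. At this point
$$G'=\tfrac23,\qquad G\sim\tfrac34D^2,\qquad GG''/G'^2\to\tfrac18 .$$
Choose $\theta\in(0,1)$ with $\Gamma\theta^\nu(1+\nu-\nu\theta)=2/3$. Then $\theta\to0$. Define $a$ and $b$ by
$$x_0-a=\tfrac32(1+\nu-\nu\theta)\,G(x_0),\qquad x_0+b=(x_0-a)/\theta .$$
Since $x_0-a\sim\frac98(1+\nu)D^2$, we have $a>0$ and $b>\eta'$ for large $D$.

By construction $J=G$ and $J'=G'$ at $x_0$. Moreover $JJ''/J'^2\to\nu/(1+\nu)<1/8$, so $F''(x_0)>0$ for large $D$. Hence $F>0$ at some points $x_-<x_0<x_+$. Lower $b$ slightly, so that $F(x_0)<0$ while $F(x_\pm)>0$.

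These parameters arise from $c=1$, $v_L=a/(a+\eta')$ and $v_H=b/(b-\eta')$, with $u$ chosen to match $w$ and $\sigma$ chosen to match $\psi$. The cutoff exceeds one at $x_0$ and is at most one at $x_-$ and $x_+$. ■

The examples in part 2 have close payoffs and a prior near certainty. The theorem locates the point at which the U-shape ceases to be guaranteed. It does not say that failure is typical beyond that point.

## 5 Arbitrary information structures

By Proposition 1, the ratios of the premiums obey no general restriction. The ratios of the option values at a fixed safe payoff do obey one.

**Theorem 4.**

1. *For any information structure as in Section 2 and any $c$, the function $O(\cdot,c)$ is the sum of a nonnegative nondecreasing function and a nonnegative nonincreasing function. Consequently, for $\mu_1<\dots<\mu_I$, the numbers $x_i=O(\mu_i,c)$ satisfy*
$$\sum_{i=1}^{I-1}|x_{i+1}-x_i|\le x_1+x_I. \tag{7}$$
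2. *Conversely, let positive numbers $x_1,\dots,x_I$ satisfy (7) strictly. There are rates $\mu_1<\dots<\mu_I$, a prize model with finitely many types, and a number $s>0$ such that $O(\mu_i,1)=s\,x_i$ for all $i$.*

The right to quit after becoming experienced gains value as $\mu$ rises, because experience then comes sooner and there is less of it to abandon. The additional right to quit before becoming experienced loses value. Part 2 says that nothing else restricts their sum.

Inequality (7) implies $x_j\le x_1+x_I$ for every $j$. The better extreme arm thus has at least half the option value of any arm. The vectors $(1,2-\varepsilon,1)$ show that one half cannot be improved.

**Proof.** 1. For a stopping time $\tau$, define on $\{\tau<\infty\}$
$$R_\tau=\int_0^\infty e^{-y}\,E\big[e^{-y/\mu}P_{\tau+y/\mu}\mid\mathcal F_\tau\big]\,dy\ \ge0 .$$
This is the value at $\tau$ of the right to quit only after becoming experienced. The process $e^{-t}P_t$ is a bounded supermartingale, and $P_t$ is nonincreasing in $k$. Both $y/\mu$ and $k$ fall as $\mu$ rises, so $R_\tau$ is nondecreasing in $\mu$.

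The integral in (2) has expectation $R_0-E[e^{-(1+\mu)\tau}R_\tau]$. Therefore
$$O(\mu,c)=R_0+\sup_\tau E\big[e^{-(1+\mu)\tau}(c-M_\tau-R_\tau)^+\big].$$
The positive part is justified because $\tau$ can be replaced by $\infty$ wherever $c-M_\tau-R_\tau<0$. The supremum is nonnegative and nonincreasing in $\mu$. On $[\mu_1,\mu_I]$ the first term varies by at most $x_I$ and the second by at most $x_1$, which gives (7).

2. Let $\mathcal C$ be the cone generated by the step vectors $(\mathbf 1_{i\le j})_i$ and $(\mathbf 1_{i\ge j})_i$, for $j=1,\dots,I$. It contains every nonnegative solution of (7). Indeed, $y_i=\sum_{l<i}(x_{l+1}-x_l)^+$ is nondecreasing, $x_i-y_i$ is nonincreasing, and (7) says that $x_I-y_I\ge0$.

The given vector is therefore interior to $\mathcal C$. It is a strictly positive combination of the generators, which span $\mathbb R^I$. It remains a positive combination after a small perturbation of the generators.

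Put $\mu_i=L^{2i}$. By (4), as $L\to\infty$,
$$H(\mu_i;L^{2j+1},\mu_I)\to\mathbf 1_{i\le j},\qquad H(\mu_i;1,L^{2j-1})\to\mathbf 1_{i\ge j}.$$
For large $L$, the vector $x$ is thus a positive combination of these $2I$ vectors, and the types in the corresponding pairs have distinct prize sizes. Take the same combination of the pairs as the prior. Each pair has one prize rate and a positive sum of $h$, so part 1 of Lemma 1 applies. Since $Ev=1$, we obtain $O(\mu_i,1)=V(\mu_i,1)=Eh=s\,x_i$, where $1/s$ is the total weight. ■

## 6 Conclusion

Safronov's advice to start with an extreme job is correct for every bounded prior in his main model, and for any two types revealed by the first prize. With two types and Brownian learning it is guaranteed up to a signal-to-noise ratio of $\frac72\sqrt r$, and no further. With many types, an arbitrarily small difference in prize rates allows any order of experimentation. Observing workers start in jobs with an intermediate speed of training therefore does not refute the model, unless the prior or the learning process is also restricted. The restriction on option values that holds regardless of both is inequality (7).

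## 8 Appendix

### 8.1 Proofs for learning from prizes

**Proof of Theorem 2.** Put $\rho=1+\lambda$ and $\delta=\lambda/\rho$. Choose
$$0<v_0<\frac{\mu_-}{\mu_-+\eta},\qquad\frac{\mu_+}{\mu_++\eta}<v_1<1,\qquad v_2=2,$$
with $v_0\ne\lambda v_1/\Lambda$. Give these points the weights
$$p_0=1,\qquad p_1=\frac{\eta v_0}{\rho(1-v_1)},\qquad p_2=p_1(1-v_1)+(1-\delta)(1-v_0).$$
Let $Q_0(y)=\sum_ip_i(y-v_i)^+$ and $A(c)=\sum_ip_i(v_i-c)$. Then $A(1)=-\delta(1-v_0)$ and $Q_0(1)=1-v_0+\eta v_0/\rho$.

Let $Q$ be any convex function that equals $Q_0$ outside a compact subinterval of $(0,1)$. Its second derivative is a finite measure $\pi$ with $Q(y)=\int(y-v)^+d\pi(v)$, and $\pi$ has the same mass and mean as the three-point measure. Let $\pi$ describe the types with rate $\lambda$, and add the type $(v_1,\Lambda)$ with weight $e>0$.

For $c$ near one we have $Q(c)=Q_0(c)$, and $v_1<c<kv_1$ throughout $[\mu_-,\mu_+]$. With $y=c\mu/(\mu+\eta)$, the equation $Eh=0$ reads
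$$A(c)+\delta\,\frac{\rho Q_0(c)+(\mu+\eta)Q(y)}{\rho+\mu}=e\,(c-v_1)\,\frac{1+\mu}{1+\Lambda+\mu}. \tag{8}$$
Substitute $c=1+sf(\mu)$. For small $s$, the map $\mu\mapsto y$ has a positive derivative, and its image $Y$ lies in a fixed compact subset of $(v_0,v_1)$. Equation (8) then prescribes the values of $Q$ on $Y$. Call the prescribed function $q$. It remains to show that $q$ extends to an admissible $Q$.

At $s=0$, equation (8) becomes
$$(\mu+\eta)\,q\Big(\frac\mu{\mu+\eta}\Big)=\mu(1-v_0)-\eta v_0+\frac{e(1-v_1)}\delta\cdot\frac{(\rho+\mu)(1+\mu)}{1+\Lambda+\mu}.$$
For $e=0$ this gives $q(y)=y-v_0$. For $e>0$, differentiating twice gives
$$\frac{\eta^2}{(\mu+\eta)^3}\,q''(y)=\frac{e(1-v_1)}\delta\cdot\frac{2\Lambda(\Lambda-\lambda)}{(1+\Lambda+\mu)^3}>0 .$$
Fix a small $e<\varepsilon$. Since $f$ is twice continuously differentiable, $q''$ remains positive for sufficiently small $s>0$. Also, $q(y)$ and $q'(y)$ are uniformly close to $y-v_0$ and $1$.

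Extend $q$ to the real line by its tangents at the ends of $Y$. The function $Q_0$ is the maximum of four affine functions, one of which is $y-v_0$. Define $Q$ by replacing that one with $q$. Then $Q$ is convex. For small $e$ and $s$, it equals $q$ on $Y$, and it equals $Q_0$ outside a small neighbourhood of $[v_0,v_1]$.

The measure $\pi$ has a density on $Y$, one atom near each of $v_0$ and $v_1$, and an atom at $2$. No atom is at $\lambda v_1/\Lambda$, so prize sizes identify types almost surely. The mass of $\pi$ exceeds one, so the fast type has probability below $\varepsilon$. By (8) and part 2 of Lemma 1, $c(\mu)=1+sf(\mu)$. ■

**Proof of Proposition 1.** Choose $K\ge2$ with $Kx_i>2x_{i-1}$ for all $i\ge2$. Put $\mu_i=LK^i$ and $\Lambda=L^2$. The prior consists of the pairs $(1,\mu_j/2)$, multiplied by weights $\omega_j$, and the type $(1,\Lambda)$ with weight $1/s$. Its mean is one, and for large $L$ its prize sizes are distinct.

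Let $H_{ij}(s)$ be the weighted sum of $h$ over pair $j$ at $\mu=\mu_i$ and $c=1+sx_i$. It is continuous in $s$, and $H_{ij}(0)=H(\mu_i;1,\mu_j/2)$. When $sx_i\le\eta/\mu_i$ for all $i$, the equations $Eh=0$ are
$$\sum_jH_{ij}(s)\,\omega_j=x_i\,\frac{1+\mu_i}{1+\Lambda+\mu_i},\qquad i=1,\dots,I. \tag{9}$$

Set $s=0$, multiply by $L$, and let $L\to\infty$. In the unknowns $\omega'_j=L\omega_j$, the limiting system is
$$\sum_{j\le i}\big(1-\tfrac12K^{j-i}\big)\,\omega'_j=K^ix_i .$$
It is triangular, with diagonal entries $1/2$ and lower entries in $[1/2,1]$. Its solution is positive by induction. If $\omega'_j>0$ for $j<i$, row $i-1$ gives $\sum_{j<i}\omega'_j\le2K^{i-1}x_{i-1}$. Row $i$ then gives
$$\omega'_i/2\ge K^ix_i-2K^{i-1}x_{i-1}>0 .$$

By continuity, (9) has a positive solution when $L$ is large and then $s>0$ is small. Part 2 of Lemma 1 gives $c(\mu_i)=1+sx_i$. ■

### 8.2 Proofs for Brownian learning

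**Proof of Lemma 2.** Let $u_t$ be the posterior odds, and put $w_t=u_t(v_H-c)/(c-v_L)$. Conditional on the low type, $w_t$ is a geometric Brownian motion with generator $\mathcal L=\frac12\psi^2w^2\,d^2/dw^2$. On $\mathcal F_t$, the unconditional law has density $(1+u_t)/(1+u)$ with respect to this conditional law. Also,
$$(1+u_t)(c-M_t)=(c-v_L)(1-w_t),\qquad(1+u_t)(c-kM_t)=(c-v_L)(\alpha-\beta w_t),$$
where $\alpha=1-a/x$ and $\beta=1+b/x$. Up to a positive constant, (2) is therefore a stopping problem for $w_t$. The reward is $1-w$ before experience and $\alpha-\beta w$ after it.

The problem after experience is a perpetual put (McKean, 1965). Its value $P(w)$ is convex and lies in $[0,1]$. It is zero if $\alpha\le0$. Otherwise it equals $C\alpha^{1+\nu}\beta^{-\nu}w^{-\nu}$ above the exercise point $\nu\alpha/((1+\nu)\beta)$. In both cases, with $w_*=\nu/(1+\nu)$,
$$P(w)=C\chi w^{-\nu}\quad\text{for }w\ge w_*,\qquad\text{where }\chi=\frac{\big((x-a)^+\big)^{1+\nu}}{x(x+b)^\nu}<1 .$$

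For $w\ge w_*$ let $Z(w)=w^n\big(1-w-P(w)\big)$. Then $Z'=w^{n-1}\Psi$, where
$$\Psi(w)=n-(n+1)w-(n-\nu)C\chi w^{-\nu}.$$
The function $\Psi$ is concave and is negative for $w\ge1$. Also $\Psi(w_*)=(n-\nu)(1-\chi)/(1+\nu)>0$. So $\Psi$ has exactly one zero $\bar w$ above $w_*$, and $\bar w<1$. This zero is the unique maximizer of $Z$, and $Z(\bar w)>Z(w_*)>0$. Define
$$U(w)=\begin{cases}1-w,&w\le\bar w,\\ P(w)+Z(\bar w)\,w^{-n},&w\ge\bar w.\end{cases}$$

Above $\bar w$ we have $U(w)-(1-w)=w^{-n}\big(Z(\bar w)-Z(w)\big)$. Thus $U$ is continuously differentiable, and $U>1-w$ exactly when $w>\bar w$.

Since $\mathcal Lw^{-\nu}=w^{-\nu}$ and $\mathcal Lw^{-n}=(1+\mu)w^{-n}$, the expression $\mathcal LU-(1+\mu)U+\mu P$ vanishes above $\bar w$. Below $\bar w$ it equals $\mu P-(1+\mu)(1-w)$. This is nonpositive, because $P$ is convex and is at most $1-w$ at both $0$ and $\bar w$.

The functions $U$ and $wU'$ are bounded. By Itô's formula no stopping time earns more than $U$, and the first entry into $(0,\bar w]$ earns $U$. Quitting at once is therefore optimal if and only if $w\le\bar w$.

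By (1), this settles the cases $w\le w_*$ and $w\ge1$. Between them the condition is $\Psi(w)\ge0$, and
$$\frac{n+\nu+1}{1-w}\,\Psi(w)=G(x)-J(x).$$
Finally, $\Gamma>1$ because $w^\nu(1-w)$ attains its maximum $C$ only at $w_*$. ■

**Proof of Lemma 3.** At the given point $G=J>0$ and $G'=J'>0$. Let $S$ be the ratio in (5). It suffices to show that $JJ''/J'^2>S$.

Put $q=1/\nu\in[1,7]$ and $g=(1-t)/\Gamma$. The equation $G'=J'$ and Bernoulli's inequality give
$$g^q=\theta\Big(1+\frac{1-\theta}q\Big)^q\ge\theta(2-\theta)=1-(1-\theta)^2 .$$
Since $1+\nu-\nu\theta\le1+\nu$, formula (6) gives
$$\frac{JJ''}{J'^2}\ge\frac{(1-\theta)^2}{1+q}\ge\frac{1-g^q}{1+q}.$$
So it is enough to prove that $1-g^q-(1+q)S>0$. With $g$ and $S$ held fixed, this expression is concave in $q$. I therefore check it at $q=1$ and $q=7$.

At $q=1$ we have $1-g>t>2S$.

At $q=7$, multiplying by $(1-t)^2$ turns the required inequality into
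$$\Gamma^{-7}(1-t)^9<(1-3t)^2+4t\xi(2t+\xi). \tag{10}$$
Now $1/(1-w)=1+\nu+D$, and $(1+1/\nu)^\nu\le2$ for $\nu\le1$. Hence
$$\Gamma\ge C(1+\nu+D)\ge\frac12\Big(1+\frac D{1+\nu}\Big)\ge\frac12\Big(1+\frac t\xi\Big).$$
Thus $t/\xi\le2\Gamma-1\le\Gamma^2$, and $4t\xi(2t+\xi)\ge12t^3\,\Gamma^{-4}$. As $\Gamma>1$, inequality (10) follows from
$$(1-t)^9<(1-3t)^2+12t^3\qquad\text{for }0<t<\tfrac12 .$$

For $t\le1/5$, the convex function $(1-t)^{9/2}$ is at most $1-3t$, because this holds at both endpoints. At $t=1/5$ it follows from $(4/5)^9<0.135<(2/5)^2$. For $t\ge1/5$, the left side is below $0.135$, while the right side is at least $(1-3t)^2+\frac{12}5t^2\ge\frac4{19}$. ■
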